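# Minimal Solution Sets of Multi-Parametric Multi-Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs over a polytope with $k$ objectives that depend affinely on $p$ parameters, where $k$ and $p$ are fixed. Suppose that $n$ solutions suffice for the whole parameter set. We ask how many different minimal solution sets are needed as the parameters vary. For two special cases of the biobjective problem with one parameter, the results of Yuden, Nemesch and Ruzika give a bound linear in $n$. We show that the worst case for the same two types of dependency is $\Theta(n^{\lfloor k/2\rfloor+2})$ with two parameters, for every $k\ge2$. For general affine dependency and any $p$, we construct programs that need $\Omega(n^{(\lfloor k/2\rfloor+1)p})$ minimal solution sets, and we prove that $O(n^{\max\{2,k-1\}p+\varepsilon})$ suffice for every $\varepsilon>0$. Thus, the exponent is $2p$ for two and for three objectives, and $3p$ for four objectives.

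## 1 Introduction

This article concerns a counting problem that arises when *parametric optimization* and *multi-objective optimization* are combined. We review the relevant work in both areas and in discrete geometry before stating the results.

In parametric optimization, the parameter set is split into critical regions on which one solution stays optimal. With a single objective, a smallest solution set contains one solution per region, so counting regions and counting solutions are the same task. Nemesch et al. [17] survey the known bounds, and Michini and Wang [16] give recent bounds for several parameters.

With several objectives, each parameter vector requires a *set* of solutions, one for each extreme nondominated image. Few solutions may then form many such sets. Benson [8] studies multi-objective programs with parametric objective coefficients and enumerates their weakly efficient extreme points. Yuden, Nemesch and Ruzika [21] consider biobjective programs with one parameter that enters either one objective (Case I) or both in the same way (Case II). They show that a minimal solution set $S$ of the parametric program is one of a triobjective program, and that breakpoints come from extreme weights of that program. Each solution is needed on an interval, so there are at most $2|S|$ breakpoints. General dependency and several parameters are not analyzed there.

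Geometrically, the images of the solutions are moving points, and we count the vertex sets of their Pareto fronts. For one parameter, Atallah [5] gives a near-quadratic upper bound on the changes of a planar convex hull, and Agarwal et al. [1] give a quadratic lower bound under linear motion. Three-dimensional hulls include Delaunay triangulations of moving points. For these, Albers et al. [3] prove a near-cubic bound, and Rubin [18] proves a near-quadratic bound for linear motion at unit speed.

For several parameters, counting sign patterns [20] gives $O(n^{(k+1)p})$. The biobjective problem is closely related to overlays of envelopes, which are analyzed for two and three variables in [2, 12]. In Cases I and II, biobjective fronts are parts of coherent monotone paths. Athanasiadis et al. [6] bound the maximum number of such paths; in the dimension corresponding to two parameters, their lower and upper bounds have degrees 2 and 6.

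We determine how far the linear bound of [21] extends. The table shows our worst-case bounds on the number of minimal solution sets, for a program over a polytope that has a solution set of size $n$. The hidden constants depend on $k$, $p$ and $\varepsilon>0$.

| Dependency | Objectives | Parameters | Lower bound | Upper bound |
|---|---|---|---|---|
| Case I or II | $k\ge2$ | $2$ | $\Omega(n^{\lfloor k/2\rfloor+2})$ | $O(n^{\lfloor k/2\rfloor+2})$ |
| general | $2$ or $3$ | $p\ge1$ | $\Omega(n^{2p})$ | $O(n^{2p+\varepsilon})$ |
| general | $4$ | $p\ge1$ | $\Omega(n^{3p})$ | $O(n^{3p+\varepsilon})$ |
| general | $k\ge5$ | $p\ge1$ | $\Omega(n^{(\lfloor k/2\rfloor+1)p})$ | $O(n^{(k-1)p+\varepsilon})$ |

The last row leaves a gap. All lower bounds hold already when the feasible set is a simplex. They count different sets of *vertices*, which is stronger than counting changes in the face structure.

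Section 2 contains definitions and the cited tools. The constructions are given in Section 3 and the upper bounds in Section 4.

## 2 Preliminaries

Throughout, $k\ge2$ and $p\ge1$ are fixed.

### 2.1 Multi-parametric multi-objective programming

**Definition 1.** Let $X$ be a nonempty rational polytope, and let $C,D_1,\dots,D_p$ be rational matrices with $k$ rows. The program $\Pi$ is the family of multi-objective linear programs
$$\min\ (C+\lambda_1D_1+\dots+\lambda_pD_p)\,x\quad\text{s.t. }x\in X,\tag{$\Pi(\lambda)$}$$
for $\lambda\in\mathbb R^p_{\ge0}$. It belongs to *Case I* if each $D_a$ vanishes outside its first row. It belongs to *Case II* if, for each $a$, all rows of $D_a$ are equal.

An image is *extreme nondominated* if it is a nondominated vertex of the image polytope. As in [21], a *solution set of $\Pi(\lambda)$* contains a preimage of every extreme nondominated image. It is *minimal* if it consists of exactly one preimage of each. A *solution set of $\Pi$* is a solution set of $\Pi(\lambda)$ for all $\lambda$ simultaneously.

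**Definition 2.** Let $\nu(\Pi)$ be the smallest size of a family of subsets of $X$ that contains a minimal solution set of $\Pi(\lambda)$ for every $\lambda$. Let $\nu_{k,p}(n)$ be the maximum of $\nu(\Pi)$ over all programs that have a solution set of size at most $n$. The maxima within Cases I and II are $\nu^{\rm I}_{k,p}(n)$ and $\nu^{\rm II}_{k,p}(n)$.

Equivalently, $\nu(\Pi)$ is the least number of classes in a partition of the parameter set such that each class has a common minimal solution set. The classes need not be connected.

### 2.2 Weighted sums

We normalize positive weight vectors as $(1,w)$, where $w$ lies in the open orthant $W\subseteq\mathbb R^{k-1}$. When treating Case II, we use $(1-\sum_l w_l,\,w)$ instead, and $W$ is the corresponding open simplex. The weighted sum of a solution $x$ is
$$g_x(\lambda,w)=h_x(\lambda)+w^\top t_x(\lambda),\tag{1}$$
with $h_x$ and $t_x$ affine in $\lambda$. The pair $(h_x,t_x)$ is an invertible linear transform of the image of $x$. In Cases I and II, the *slope* $t_x$ does not depend on $\lambda$.

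Conversely, any $n$ such functions with rational coefficients are the weighted sums of the unit vectors $e_1,\dots,e_n$ in a program over the standard simplex. If the slopes are constant, the two normalizations give programs in Case I and in Case II.

We use two standard facts (see [10]). An image is extreme nondominated if and only if it is the unique optimal image for some $w\in W$. For $w\in W$, every optimal image is a convex combination of optimal extreme nondominated images.

### 2.3 Tools from discrete geometry

By the Upper Bound Theorem [15], a polyhedron of fixed dimension $d$ with $N$ facets has $O(N^{\lfloor d/2\rfloor})$ vertices. We also need a multilevel version of the polynomial partitioning of Guth and Katz [11].

**Theorem 3** (Matoušek and Patáková [14, Theorems 1.1 and 1.3]). *For all $p$ and $\Delta$, there is a constant $c$ with the following property. For each $r>1$, there is an integer $\tau$ such that every finite $\Gamma\subseteq\mathbb R^p$ can be partitioned into a remainder of at most $\tau$ points and $p$ levels of at most $\tau$ parts each. For level $i$, there is a number $r_i\ge r$ such that*

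1. *each part has at most $|\Gamma|/r_i$ points, and*
2. *each polynomial of degree at most $\Delta$ has non-constant sign on at most $c\,r_i^{1-1/p}$ parts.*

The theorem is stated in [14] for $p\ge2$. For $p=1$, take $\lceil r\rceil$ equally large blocks of consecutive points.

**Theorem 4** (Kostochka and Pyber [13]). *For each $\gamma\in(0,1)$, there is an integer $L\ge2$ such that every graph with $v$ nodes and more than $Lv^{1+\gamma}$ edges has a non-planar subgraph with at most $L$ nodes.*

## 3 Programs with many minimal solution sets

We build programs in which the digits of the parameters can be read from any minimal solution set.

### 3.1 Gadgets

**Definition 5.** A *gadget* is a finite family of functions $g_i(\lambda,w)=h_i(\lambda)+w^\top t_i(\lambda)$, $w\in\mathbb R^{k-1}$, where $h_i$ and $t_i$ are polynomial with rational coefficients. It is *affine* if all $h_i$ and $t_i$ are affine. At a given $\lambda$, an index $i$ is

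- *essential* if, for some $w$, only $g_i$ attains the minimum of the family, and
- *hidden* if $g_i$ attains the minimum for no $w$.

Such a point $w$ for an essential index is a *witness*. A collection of gadgets *separates* a finite set $\Lambda\subseteq\mathbb R^p_{\ge0}$ if, for any two points of $\Lambda$, some index of some gadget is essential at one and hidden at the other.

**Proposition 6.** *If affine gadgets with $n$ functions in total separate $\Lambda$, then some program $\Pi$ over the standard simplex in $\mathbb R^n$ has $\nu(\Pi)\ge|\Lambda|$. If all slopes are constant, $\Pi$ can be chosen in Case I and also in Case II.*

*Proof.* Assign distinct rational points $\omega_a\in W$ to the gadgets. For an index $i$ of gadget $a$ and a small rational $\eta>0$, let the weighted sum of $e_i$ be
$$f_i(\lambda,w)=\|\omega_a\|^2-2\omega_a^\top w+\eta^2g_i\big(\lambda,(w-\omega_a)/\eta\big).$$
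This has the form (1), and constant slopes stay constant.

Let $i$ be essential at $\lambda\in\Lambda$ with witness $v$, and put $w=\omega_a+\eta v$. As $\eta\to0$, the values at $w$ of the functions from gadget $a'$ tend to $\|\omega_{a'}-\omega_a\|^2-\|\omega_a\|^2$. For small $\eta$, we thus have $w\in W$, and the minimum is attained only within gadget $a$, and there only by $f_i$. Hence, $e_i$ is the only preimage of an extreme nondominated image and lies in every solution set of $\Pi(\lambda)$. One $\eta$ works for the finitely many witnesses needed.

If $i$ is hidden at $\lambda$, then $e_i$ is optimal for no weight and lies in no minimal solution set of $\Pi(\lambda)$. So no two points of $\Lambda$ share a minimal solution set. ∎

The $n$ unit vectors form a solution set of this program. The next result shows that general dependency can imitate a quadratic term.

**Proposition 7.** *Suppose that gadgets with constant slopes separate $\Lambda$, and that the $h_i$ of each gadget are polynomials of degree at most two in a single coordinate $\alpha$ of $\lambda$. Then affine gadgets with $2(k-1)$ more functions each separate $\Lambda$.*

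*Proof.* Consider one gadget, and fix witnesses for all $\lambda\in\Lambda$. Add the functions $M\pm Tw_l$ for $l=1,\dots,k-1$. Here, $T=1+\max_i\|t_i\|_1$, and $M$ is so large that all witnesses remain valid.

If an original index $i$ is hidden at $\lambda\in\Lambda$, the difference between $g_i$ and the minimum is positive and continuous in $w$. It is also at least $\|w\|_\infty$ minus a constant. Hence, it is at least $c(1+\|w\|_\infty)$ for some $c>0$.

Write $g_i=\beta_i\alpha^2+\ell_i(\alpha)+w^\top t_i$ with $\ell_i$ affine. For rational $\rho>0$, define
$$\tilde g_i(\alpha,w)=\beta_i\rho\alpha w_1+\ell_i(\alpha)+\big(w-\tfrac{\alpha}{\rho}e_1\big)^\top t_i .$$
This gadget is affine, and
$$\tilde g_i\big(\alpha,\,w+\tfrac\alpha\rho e_1\big)=g_i(\alpha,w)+\beta_i\rho\alpha w_1 .$$
The last term is $O(\rho\|w\|_\infty)$ on $\Lambda$. For small $\rho$, the original essential indices therefore stay essential, and the original hidden indices stay hidden. ∎

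### 3.2 A gadget that reads a digit

Let $j=\lfloor k/2\rfloor$, and let $m\ge2$ be an integer. The following system folds a parabola $j$ times. Folding by linear inequalities goes back to Ben-Tal and Nemirovski [9]. The system is also related to the deformed products of Amenta and Ziegler [4] and to their use for the parabola by Bach et al. [7]. Its last group of inequalities makes the result of the folding visible in the set of essential indices.

**Proposition 8.** *There is a gadget with $O(m)$ functions, constant slopes, $h_i$ affine in two inputs $(x,y)$, and marked indices $1,\dots,m-1$ with the following property. For $x\in[0,1]$, let*
$$R=m^2\Big(\operatorname{dist}(m^jx,2\mathbb Z)^2+m^{2j}(y-x^2)\Big).$$
*Then the marked index $i$ is essential if $i^2<R$ and hidden if $i^2>R$.*

*Proof.* We use the $2j$ variables $A_1,\dots,A_j,B_1,\dots,B_{j-1},v$. Put
$$q_0(s)=s^2-2xs+y,\qquad q_l(s)=(1-s)A_l+sB_l-s(1-s)\quad(1\le l<j),$$
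and consider the inequalities
$$A_l\le m^2q_{l-1}(i/m)\qquad(1\le l\le j,\ \ 0\le i\le m,\ i\text{ even}),\tag{2}$$
$$B_l\le m^2q_{l-1}(i/m)\qquad(1\le l<j,\ \ 0\le i\le m,\ i\text{ odd}),\tag{3}$$
$$(2i+1)v-i(i+1)\le m^2A_j\qquad(0\le i<m).\tag{4}$$
The marked inequalities are those in (4) with $i\ge1$.

*Conversion into a gadget.* Move all variables to the left. Every left-hand side is then positive on the vector $u$ given by $A_l=B_l=(2m^2)^l$ and $v=(2m^2)^{j+1}$. Choose rational linear coordinates $(w,z)$ whose last basis vector is $u$. After scaling, each inequality reads $z\le h_i(x,y)+w^\top t_i$, and these right-hand sides form the gadget. If $k$ is odd, add an unused coordinate to $w$.

An index is essential exactly if its inequality is the only tight one at some feasible point. It is hidden exactly if its inequality is tight at no feasible point.

*The range of $A_j$.* Let $\delta_l=\operatorname{dist}(m^lx,2\mathbb Z)$ and $\eta_l=m^{2l}(y-x^2)$. Then $q_0(s)=(s-\delta_0)^2+\eta_0$. If $q_{l-1}(s)=(s-\delta_{l-1})^2+\eta_{l-1}$, the right-hand sides in (2) and (3) equal $(i-m\delta_{l-1})^2+\eta_l$. Since $m\delta_{l-1}\in[0,m]$ and $m\delta_{l-1}\equiv\pm m^lx\pmod 2$, these inequalities amount to
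$$A_l\le\delta_l^2+\eta_l,\qquad B_l\le(1-\delta_l)^2+\eta_l .$$
If both hold with equality, then $q_l(s)=(s-\delta_l)^2+\eta_l$, because the two monic quadratics agree at $0$ and $1$.

For $s\in[0,1]$, the value $q_l(s)$ is nondecreasing in $A_l$ and $B_l$. By induction, the maximum of $m^2A_j$ subject to (2) and (3) is $R$. Every smaller value is attained with (2) and (3) strict: for $l=1,\dots,j-1$ in turn, choose $A_l$ and $B_l$ slightly below their bounds.

*The marked inequalities.* The left-hand side of (4) is the secant of the parabola $v^2$ through $v=i$ and $v=i+1$. On $(i,i+1)$, it is strictly larger than all other left-hand sides in (4). If $i^2<R$, take $v$ slightly above $i$ and make this inequality tight. Then $m^2A_j<R$, so all other inequalities can be kept strict, and $i$ is essential.

Conversely, suppose inequality $i\ge1$ is tight at a feasible point. Comparing it with inequality $i-1$ gives $v\ge i$, and so $R\ge m^2A_j\ge i^2$. Thus, $i$ is hidden if $i^2>R$. ∎

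**Remark 9.** Let $\alpha\in(0,1)$ and $0\le l\le j$ with $m^{l+1}\alpha\notin\mathbb Z$. Use the inputs $x=\alpha/m^{j-l}$ and $y=x^2$. Then $\sqrt R=m\operatorname{dist}(m^l\alpha,2\mathbb Z)$ is not an integer. So every marked index is essential or hidden, and exactly $b=\lfloor\sqrt R\rfloor$ of them are essential.

The $(l+1)$-st digit of $\alpha$ in base $m$ is $b$ if $\lfloor m^l\alpha\rfloor$ is even, and $m-1-b$ otherwise. Given the first $l$ digits of $\alpha$, the gadget therefore determines the next one.

### 3.3 General dependency

**Theorem 10.** *For all fixed $k\ge2$ and $p\ge1$, we have $\nu_{k,p}(n)=\Omega(n^{(\lfloor k/2\rfloor+1)p})$.*

*Proof.* Let $\Lambda$ consist of the $m^{(j+1)p}$ vectors with coordinates
$$\lambda_a=(N_a+\tfrac12)/m^{j+1},\qquad N_a\in\{0,\dots,m^{j+1}-1\}.$$
For each $a$ and each $l=0,\dots,j$, use the gadget of Remark 9 with $\alpha=\lambda_a$. These $(j+1)p$ gadgets determine the first $j+1$ digits of every coordinate, so they separate $\Lambda$. They have $O(m)$ functions in total. Apply Propositions 7 and 6 with $m=\Theta(n)$. ∎

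### 3.4 Cases I and II

Proposition 7 is not available in Cases I and II, since it makes the slopes depend on $\lambda$. A second parameter can replace the quadratic term, and it also gains one more factor of $m$.

**Theorem 11.** *For every fixed $k\ge2$, both $\nu^{\rm I}_{k,2}(n)$ and $\nu^{\rm II}_{k,2}(n)$ are $\Omega(n^{\lfloor k/2\rfloor+2})$.*

*Proof.* Use $j+2$ copies of the gadget of Proposition 8, with the affine inputs
$$\big(\lambda_1/m^r,\ \lambda_2/m^{2r}\big)\quad(r=0,\dots,j)\qquad\text{and}\qquad\big(\lambda_1+m^{-j},\ \lambda_2+2m^{-j}\lambda_1+m^{-2j}\big).$$
Let $\mathcal A$ be the set of numbers $((i+\frac12)/m)^2$, $i\in\mathbb N$, that lie in $(\frac12,1)$. It has $\Theta(m)$ elements. For $a,b\in\mathcal A$ and an even integer $N$ with $0\le N\le m^j-2$, put
$$\delta=\frac{1+a-b}{2},\qquad\theta=a-\delta^2=b-(1-\delta)^2,\qquad\lambda_1=\frac{N+\delta}{m^j},\qquad\lambda_2=\lambda_1^2+\frac{\theta}{m^{2j}}.$$
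Then $0<\delta<1$, and $\theta>0$ because $\min\{\delta,1-\delta\}\le\frac12$. All first inputs lie in $[0,1]$.

The copy with $r=0$ has $R=m^2a$, and the last copy has $R=m^2b$. In both, every marked index is essential or hidden, and these copies determine $a$ and $b$.

For $r\ge1$, we have $m^{2r-2}R=E^2+\theta$ with $E=\operatorname{dist}(N+\delta,2m^r\mathbb Z)$. Write $E=M+\delta'$, where $M\ge0$ is an integer and $\delta'\in\{\delta,1-\delta\}$. Since $\delta'^2+\theta\in\{a,b\}$ is less than $1$,
$$M^2<E^2<E^2+\theta<(M+1)^2 .$$
The thresholds $m^{2r-2}i^2$ are squares of integers, so the marked indices behave as they would for $\theta=0$. By Remark 9, the copies with $r\ge1$ determine the first $j$ digits of $\lambda_1$, and hence $N$.

The gadgets thus separate $\Omega(m^{j+2})$ parameter vectors. Their slopes are constant, and Proposition 6 applies with $m=\Theta(n)$. ∎

**Remark 12.** The analogue of the triobjective program of [21] has $k+2$ objectives here. For the programs of Theorem 11, its extreme weights are projections of the vertices of a $(k+2)$-dimensional polyhedron with $O(n)$ facets. So there are only $O(n^{\lfloor k/2\rfloor+1})$ of them, and the minimal solution sets outnumber them by a factor $\Omega(n)$. The adapted weight set algorithm of [21] spends constant extra time per extreme weight. With two parameters, no algorithm that lists the parameter regions can do so.

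## 4 Upper bounds

### 4.1 Reduction to simple polytopes

Let $\{x_1,\dots,x_n\}$ be a solution set of $\Pi$, and write $g_i,h_i,t_i$ for the functions in (1). Let $T(\lambda)$ contain, for each extreme nondominated image of $\Pi(\lambda)$, the smallest index that has this image. Then $T(\lambda)$ indexes a minimal solution set. It suffices to bound the size of a finite set $\Lambda$ on which $T$ is injective.

**Proposition 13.** *For every finite $\Lambda\subseteq\mathbb R^p_{\ge0}$, there are $n+k+1$ linear inequalities in $(w,z)\in\mathbb R^k$, with coefficients of degree at most two in $\lambda$, that define a polytope $Q(\lambda)$ for each $\lambda\in\Lambda$ such that:*

1. *Inequality $i\le n$ is tight somewhere on $Q(\lambda)$ if and only if $i\in T(\lambda)$.*
2. *Inequalities that hold with equality at a common point of $\mathbb R^k$ have linearly independent normals.*
3. *One fixed set of $k$ inequalities defines a vertex of every $Q(\lambda)$.*

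*In Cases I and II, the inequalities are affine in $(\lambda,w,z)$. All properties persist under small generic changes of the constant terms.*

*Proof.* For each $\lambda\in\Lambda$ and $i\in T(\lambda)$, choose a point of $W$ at which the image of $x_i$ is the unique optimal image. Let $W'\subseteq W$ be a simplex with all these points in its interior. For small $\eta>0$, put
$$g_i'=g_i-\eta\|t_i(\lambda)\|^2+\eta^2i .$$
Each $i\in T(\lambda)$ is the unique minimizer of the functions $g'_l$ at its chosen point, since equal images are now ordered by their indices.

For $i\notin T(\lambda)$, we claim that $g_i'>\min_lg_l'$ on all of $W'$. If $g_i$ is minimal nowhere on $W'$, this follows from compactness. Otherwise, $g_i=\sum_l\theta_lg_l$ is a convex combination with $\theta_l>0$, over indices $l\in T(\lambda)$ that are optimal for a common weight. These indices have pairwise different slopes, since their images differ. Now
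$$g_i'-\sum_l\theta_lg_l'=\eta\Big(\sum_l\theta_l\|t_l\|^2-\|t_i\|^2\Big)+\eta^2\Big(i-\sum_l\theta_l\,l\Big).$$
If the combination has several terms, the first bracket is positive by strict convexity. If it has one term $l$, the first bracket vanishes and $l<i$. In both cases the difference is positive for small $\eta$, which proves the claim.

For large $M$, define
$$Q(\lambda)=\{(w,z):\ w\in W',\ \ -M\le z\le g_i'(\lambda,w)\text{ for all }i\}.$$
Property 1 holds, and a vertex of $W'$ at height $-M$ gives Property 3. Both rest on strict inequalities over compact sets, so they survive small changes of the constant terms. A generic such change gives Property 2. ∎

### 4.2 Cases I and II

**Theorem 14.** *For every fixed $k\ge2$, both $\nu^{\rm I}_{k,2}(n)$ and $\nu^{\rm II}_{k,2}(n)$ are $\Theta(n^{\lfloor k/2\rfloor+2})$.*

*Proof.* By Theorem 11, only the upper bound remains. Regard the inequalities of Proposition 13 as inequalities in $(\lambda,w,z)$, and confine $\lambda$ to a box that contains $\Lambda$. With generic constant terms, they define a simple polytope $P\subseteq\mathbb R^{k+2}$. It has $O(n^{\lfloor k/2\rfloor+1})$ vertices, each lying on $k+2$ facets.

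Let $V_i$ be the projection to the $\lambda$-plane of the face of $P$ on which inequality $i$ is tight. These are $n$ convex polygons, possibly empty or degenerate, with $E=O(n^{\lfloor k/2\rfloor+1})$ vertices in total. For $\lambda\in\Lambda$, Property 1 gives $T(\lambda)=\{i:\lambda\in V_i\}$.

An edge of one polygon meets the boundary of another in at most two points or in a segment. The boundaries therefore form a plane graph with $O(nE)$ nodes, and hence with $O(nE)$ arcs and faces. The set $\{i:\lambda\in V_i\}$ is constant on each node, arc and face. Thus, $|\Lambda|=O(nE)$. ∎

For $p=1$, the sets $V_i$ are intervals, so the linear bound of [21] holds for every number of objectives.

### 4.3 General dependency

For general dependency, the set of parameters at which a solution is needed may not be convex. We bound the number of face structures instead. The *type* of a polytope $Q(\lambda)$ is the family of the sets of inequalities that are tight at its vertices.

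**Theorem 15.** *Fix $k\ge3$, $p\ge1$ and $\varepsilon>0$. Consider $N$ linear inequalities in $\mathbb R^k$ whose coefficients are polynomials of bounded degree in $\lambda\in\mathbb R^p$. Let $\Lambda$ be a finite set on which they define polytopes $Q(\lambda)$ of pairwise different types, with Properties 2 and 3 of Proposition 13. Then $|\Lambda|=O(N^{(k-1)p+\varepsilon})$.*

We partition $\Lambda$ recursively and show that few faces can occur in many parts. The distinction between faces in few and in many parts resembles that between local and global symbols in Davenport–Schinzel sequences [19].

*Proof.* A set $I$ of inequalities *occurs in* $\Gamma\subseteq\Lambda$ if, for some $\lambda\in\Gamma$, all members of $I$ are tight at a common point of $Q(\lambda)$. A set $U$ of inequalities is *stable on* $\Gamma$ if every minor of its augmented coefficient matrix has constant sign on $\Gamma$.

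**Step 1: Two local restrictions.** Let $U$ be stable on $\Gamma\neq\emptyset$, and let $Q_U(\lambda)\supseteq Q(\lambda)$ be the polyhedron defined by $U$ alone. By Farkas' lemma and Cramer's rule, the signs of the minors determine which subsets of $U$ are tight at some point of $Q_U(\lambda)$. So all sets $I\subseteq U$ that occur in $\Gamma$ define nonempty faces of one polyhedron $Q_U(\lambda)$, with $\lambda\in\Gamma$ fixed. By Property 2, the face of $I$ has dimension $k-|I|$, and different sets give different faces.

An edge has at most two vertices, and the adjacency graph of the facets of a three-dimensional polyhedron is planar. This gives:

- **(a)** A $(k-1)$-subset of $U$ lies in at most two $k$-subsets of $U$ that occur in $\Gamma$.
- **(b)** For a $(k-3)$-subset $J\subseteq U$, the pairs $\{a,b\}\subseteq U\setminus J$ such that $J\cup\{a,b\}$ occurs in $\Gamma$ form a planar graph.

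**Step 2: Constants.** Choose $\gamma\in(0,1)$ with $(k-1+\gamma)(p+\gamma)\le(k-1)p+\varepsilon$. Put $q=p+\gamma$, and take $L$ from Theorem 4.

A set of at most $k+L$ inequalities has boundedly many minors, all of bounded degree. Hence, there is a constant $c_1\ge1$, independent of $r$, such that in Theorem 3 every such set is unstable on at most
$$\kappa_i=c_1r_i^{1-1/p}$$
parts of level $i$. Choose $r>1$ with $6pc_1r^{1/q-1/p}\le1$, and take the corresponding $\tau$. Put
$$\sigma=2\tau2^\tau,\qquad d=\lceil\sigma LN^\gamma\rceil,\qquad Z=27\sigma^2\tau d,\qquad\varphi(\mu)=\min\Big\{\binom\mu3,\ \sigma^2\mu\Big\}.$$
Only $d$ and $Z$ depend on $N$.

The function $\varphi$ is nondecreasing on the nonnegative integers and vanishes exactly for $\mu\le2$. It satisfies
$$\varphi(\mu+1)\le\varphi(\mu)+9\sigma^2.\tag{5}$$
This is immediate if $\mu\le2$ or $\varphi(\mu)=\sigma^2\mu$. Otherwise, the increase is at most $\binom\mu2=\frac3{\mu-2}\binom\mu3\le9\sigma^2$.

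**Step 3: A potential.** The *core* of a graph is its largest subgraph of minimum degree at least $d$. It is obtained by repeatedly deleting nodes of degree less than $d$. A core with $e$ edges has at most $2e/d$ nodes. A graph with $v$ nodes has at most $vd^2/2$ triangles that are not contained in its core, as one sees by charging each to its first deleted node.

For $\Gamma\subseteq\Lambda$ and a $(k-3)$-set $J$, let $G_J(\Gamma)$ be the graph on the inequalities outside $J$ in which $ab$ is an edge if $J\cup\{a,b\}$ occurs in $\Gamma$. Let $e_J(\Gamma)$ be the number of edges of its core.

Call a triple $abc$ of its nodes *outer* if $J\cup\{a,b,c\}$ occurs in $\Gamma$ and not all of $a,b,c$ lie in the core. Such a triple is a triangle of $G_J(\Gamma)$. Let $\mu_{J,ab}(\Gamma)$ count the outer triples that contain $a$ and $b$. Define
$$\Phi(\Gamma)=\sum_J\Big(Z\,e_J(\Gamma)+\sum_{ab}\varphi\big(\mu_{J,ab}(\Gamma)\big)\Big).$$
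This is a nonnegative integer, and
$$\Phi(\Lambda)\le N^{k-3}\big(ZN^2+3\sigma^2Nd^2\big)=O(N^{k-1+\gamma}).\tag{6}$$

If $\Phi(\Gamma)=0$, then $|\Gamma|\le1$. Indeed, all cores are then empty, and so every $(k-1)$-set lies in at most two $k$-sets that occur in $\Gamma$. Identify vertices with their sets of tight inequalities. If two polytopes from $\Gamma$ share a vertex, they must then share all its neighbors. By Property 3 and the connectivity of their graphs, they have the same type.

**Step 4: The potential of the parts.** Apply Theorem 3 to $\Gamma$. Let $\Gamma_1,\Gamma_2,\dots$ be the parts of level $i$, and write $\kappa=\kappa_i$. We claim that
$$\sum_l\Phi(\Gamma_l)\le3\kappa\,\Phi(\Gamma).\tag{7}$$
Fix $J$, let $H$ be the core of $G_J(\Gamma)$, and put $e=e_J(\Gamma)$. The core of each $G_J(\Gamma_l)$ is a subgraph of $H$. The *support* of a pair or triple is the set of parts in which its union with $J$ occurs. There are at most $2^\tau$ possible supports. We bound three contributions.

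*Core edges.* Consider the edges of $H$ that have one given support of size greater than $\kappa$. Take any subgraph formed by them on at most $L$ nodes. Its nodes together with $J$ are stable on some part of the support, so the subgraph is planar by (b). By Theorem 4, at most $LN^\gamma\cdot2e/d$ edges have this support. Each edge has at most $\tau$ parts in its support, so
$$\sum_le_J(\Gamma_l)\le\kappa e+\tau2^\tau LN^\gamma\cdot\frac{2e}d\le(\kappa+1)e.\tag{8}$$

*Triples that are outer for $\Gamma$.* Fix $ab$ and put $\mu=\mu_{J,ab}(\Gamma)$. Let $\mu_l$ of these $\mu$ triples have $\Gamma_l$ in their support. Three of the triples involve $k+2$ inequalities together with $J$. By (a), their supports have at most $\kappa$ parts in common. In particular, a support of size greater than $\kappa$ belongs to at most two triples. Therefore,
$$\sum_l\binom{\mu_l}3\le\kappa\binom\mu3,\qquad\sum_l\mu_l\le\kappa\mu+\sigma .$$
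If $\varphi(\mu)=\binom\mu3$, use the first inequality. Otherwise, $\mu>\sigma$, and we use the second. Either way,
$$\sum_l\varphi(\mu_l)\le(\kappa+1)\varphi(\mu).\tag{9}$$

*Triples that become outer.* A triple that is outer for $\Gamma_l$ but not for $\Gamma$ is a triangle in the subgraph of $G_J(\Gamma_l)$ induced by the nodes of $H$. This subgraph has the same core as $G_J(\Gamma_l)$. So there are at most $(2e/d)\,d^2/2=de$ such triples. Each contains three pairs. By (5), they add at most $27\sigma^2de$ to the potential of one part, and at most $Ze$ over all parts.

Adding this to (8) and (9), with the weight $Z$ on (8), and summing over $J$ gives $\sum_l\Phi(\Gamma_l)\le(\kappa+2)\Phi(\Gamma)$. Since $\kappa\ge1$, inequality (7) follows.

**Step 5: Induction.** Put $c_0=2(p+1)\tau$. We prove by induction on $|\Gamma|$ that
$$|\Gamma|\le\max\{1,\ c_0\Phi(\Gamma)^q\}\qquad\text{for all }\Gamma\subseteq\Lambda .$$
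By Step 3, we may assume $\Phi(\Gamma)\ge1$, and then also $|\Gamma|>c_0$. Apply Theorem 3. A part $\Gamma_l$ of level $i$ satisfies the induction hypothesis and has at most $|\Gamma|/r_i$ points. Writing $|\Gamma_l|=|\Gamma_l|^{1/q}|\Gamma_l|^{1-1/q}$, we obtain
$$|\Gamma_l|\le1+c_0^{1/q}\,\Phi(\Gamma_l)\,\big(|\Gamma|/r_i\big)^{1-1/q}.$$
Sum over all parts and add the remainder. By (7) and the choice of $r$,
$$\begin{aligned}|\Gamma|&\le(p+1)\tau+\sum_{i=1}^p3c_1r_i^{1/q-1/p}\,c_0^{1/q}\,\Phi(\Gamma)\,|\Gamma|^{1-1/q}\\&\le\tfrac12|\Gamma|+\tfrac12c_0^{1/q}\,\Phi(\Gamma)\,|\Gamma|^{1-1/q}.\end{aligned}$$
This gives $|\Gamma|\le c_0\Phi(\Gamma)^q$. The theorem now follows from (6) and the choice of $\gamma$. ∎

**Corollary 16.** *For all fixed $k\ge2$, $p\ge1$ and $\varepsilon>0$, we have $\nu_{k,p}(n)=O(n^{\max\{2,k-1\}p+\varepsilon})$. Moreover,*
$$\nu_{2,p}(n)=n^{2p+o(1)},\qquad\nu_{3,p}(n)=n^{2p+o(1)},\qquad\nu_{4,p}(n)=n^{3p+o(1)}.$$

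*Proof.* If $k=2$, append a zero objective, which changes no solution set. For $k\ge3$, apply Proposition 13 to a set $\Lambda$ on which $T$ is injective. By Property 1, the type of $Q(\lambda)$ determines $T(\lambda)$. So the types are pairwise different, and Theorem 15 bounds $|\Lambda|$. For $k\le4$, the exponent agrees with that of Theorem 10 up to $\varepsilon$. ∎

## 5 Conclusion

The linear bound of [21] needs both a single parameter and a restricted dependency. In Cases I and II, a second parameter raises the worst-case number of minimal solution sets to $\Theta(n^{\lfloor k/2\rfloor+2})$, which is more than the extreme weights can account for. Under general dependency, each parameter contributes a factor $n^{2+o(1)}$ for two or three objectives and a factor $n^{3+o(1)}$ for four.

For general dependency with $k\ge5$, we have only placed the exponent between $(\lfloor k/2\rfloor+1)p$ and $(k-1)p$. We also leave open whether the $\varepsilon$ in Corollary 16 can be removed.
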